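# Learning Halfspaces from Polynomially Many Examples Requires Nearly Quadratic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

The perceptron algorithm learns a halfspace in $\mathbb{R}^n$ while storing a single vector, but it can need exponentially many examples. Rescaling brings this number down to a polynomial, at the price of storing an $n\times n$ matrix. We show that every algorithm must pay essentially this price. For every margin $\rho\le 2^{-n^8}$ and every fixed $\delta\in(0,1]$, a learner with $n^{2-\delta}\log(1/\rho)$ bits of memory needs $2^{\Omega(n^{\delta/3})}$ random examples to predict noticeably better than a coin toss. When $\log(1/\rho)$ is also polynomial in $n$, the memory needed to learn from polynomially many examples is $n^2\log(1/\rho)$ bits, up to a factor of $O(\log^3 n)$. The lower bound is unconditional. It holds for noiseless labels, arbitrary hypotheses and unlimited computation.

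## 1 Introduction

In the problem of learning a halfspace, we receive independent examples $(x,y)\in\mathbb{R}^n\times\{\pm1\}$ from an unknown distribution. We are promised a unit vector $w$ such that every example satisfies

$$y\,(w\cdot x)\ \ge\ \rho\,\|x\|,$$

and the goal is to predict the label of a new example. The number $\rho$ is the *margin*. In the language of linear programming, we see random constraints of a feasible system and want to satisfy most of them.

The perceptron algorithm solves this problem with $O(n)$ numbers in memory and $\mathrm{poly}(1/\rho)$ examples. The algorithms of Blum, Frieze, Kannan and Vempala [3] and of Dunagan and Vempala [6] need only $\mathrm{poly}(n,\log(1/\rho))$ examples, and they retain the perceptron's tolerance to noise. They do not retain its small memory, because they maintain a linear transformation of the space. Cutting-plane methods also store about $n^2$ numbers, as does the method of collecting $O(n)$ examples and solving a linear program. Yet the answer $w$ takes only $O(n\log(n/\rho))$ bits to write down. Is there a polynomial algorithm whose memory is close to that of the perceptron?

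The study of such questions was proposed by Steinhardt, Valiant and Wager [19]. Raz [17] proved that learning parities requires quadratic memory or exponentially many examples, and Garg, Raz and Tal [8] extended this to many other problems. Those problems are hard for statistical queries, whereas halfspaces are easy by [3, 6]. For regression over the reals, Sharan, Sidford and Valiant [18] showed that subquadratic memory forces $\Omega(n\log\log(1/\epsilon))$ examples for accuracy $\epsilon$, and this was recently raised to $\Omega(n\log(1/\epsilon))$ [16]. They also conjectured that ill-conditioned data is much harder. Dagan, Kur and Shamir [5] proved a quadratic memory bound for one pass over a given list of examples.

There are also strong tradeoffs for algorithms that query a gradient or separation oracle [13, 2, 1, 14], including exponential ones at high accuracy [20]. An oracle can withhold a constraint until the right query is made. Random examples arrive without being requested, and $O(n)$ of them already determine a good classifier. So none of these results excludes a learner that stores $O(n)$ numbers and uses $\mathrm{poly}(n,\log(1/\rho))$ examples.

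In this paper we exclude such learners, even if they store $n^{2-\delta}$ numbers. Our main theorem (Theorem 4.1) implies that for $\rho\le2^{-n^8}$, a learner with $S\ge n\log(1/\rho)$ bits of memory needs

$$\exp\left(\Omega\left(\frac{n^2\log(1/\rho)}{S}\right)^{1/3}-O(1)\right)$$

examples to reach accuracy $1/2+2^{-n}$. The bound thus applies to learners that can hold $n^{1-\delta}$ whole examples at full precision and combine them in any way they like.

The proof goes as follows. An example is a sum of Gaussian vectors from several hidden subspaces, at sharply decreasing scales, and the label is written below the last scale. Each subspace acts as a mask for everything beneath it. We show that, from beneath $j$ masks, a run of $b^j$ steps of the learner looks like a computation on only $k$ random vectors. Here $k$ is roughly the number of vectors that fit in memory. Joining $b$ such runs gives a computation on $bk$ vectors, and the next mask brings the number back to $k$.

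Nested layers whose costs multiply were used for oracle lower bounds by Blanchard [1]. We also adapt three tools from elsewhere: the density-restoring partitions of communication complexity [9, 10], Kaufman's energy method for projections [12], and the Gårding inversion formula used for Radon transforms on Grassmannians [7, 11].

## 2 The Construction

An *algorithm with $S$ bits of memory* has at most $2^S$ states. At step $i$ it sees one input, exactly, and moves to a new state. The move can be any randomized measurable function of $i$, the state and the input. A *learner* is such an algorithm together with a rule that predicts a label from the final state and a new point.

We first prove a lower bound for a problem without labels, that of telling apart two centered Gaussians. Section 4 reduces this problem to learning.

Logarithms are to base 2, and $n$ is assumed to exceed an absolute constant. Fix $\rho$, $S$, and integers $b\ge2$, $p\ge1$ such that

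$$\rho\le2^{-n^8},\qquad \theta:=\frac{n^2\log(1/\rho)}{S}\le n,\qquad bp^3\le10^{-6}\,\theta. \tag{1}$$

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean (Frobenius) norm and inner product.

> **Construction.**
>
> 1. Let $\gamma=\rho^{1/(p+4)}$ and $m=2\lfloor n/(4(p+1))\rfloor$.
> 2. (Masks) Draw $U_1,\dots,U_{p+1}$ independently and uniformly from the unit ball of $\mathbb{R}^{n\times m}$.
> 3. (Scales) For $0\le j\le p+1$, let $\Sigma_j=\sum_{i=1}^{j}\gamma^{2(i-1)}U_iU_i^T$.
> 4. The inputs are independent draws, either all from $N(0,\Sigma)$ or all from $N(0,\Sigma')$, where
> $$\Sigma=\Sigma_{p+1},\qquad \Sigma'=\Sigma_{p+1}+\gamma^{2(p+1)}e_1e_1^T .$$

The analysis uses three more parameters. Define

$$k(S)=\frac{64}{m}\left(\frac{S}{\log(1/\gamma)}+2\right).$$

Let $k$ be the least even integer that is at least $k(S)$, and let $s=k+2$ and $r=bk$. From (1) we get $m\ge n/(8p)>128$ and $k\le3074\,p^2n/\theta$. It follows that

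$$r+s+1\le m/8,\qquad bp\le n,\qquad b^p\le2^n,\qquad \gamma\le2^{-n^7}. \tag{2}$$

## 3 Analysis

### 3.1 Ideas

Fix an algorithm. Let $Q_i(z)$ be its transition matrix at step $i$ on input $z$. For an interval of steps $J$ and a covariance $\Sigma_*$, let

$$Q_J(\Sigma_*)=\prod_{i\in J}\mathbf{E}_{z\sim N(0,\Sigma_*)}\,Q_i(z).$$

For a matrix $Q$ indexed by states, $|Q|$ denotes the largest $\ell_1$ norm of a row. This norm is submultiplicative, and it equals 1 on stochastic matrices.

We will approximate $Q_J$ by functions of a simple kind. A *sketch of width $k$ and size $A$* is a function of a matrix $\Lambda\in\mathbb{R}^{n\times t}$ of the form

$$F(\Lambda)=\int_{C\in\mathbb{R}^{t\times k},\ \|C\|\le1}f(C,\Lambda C)\,dC,\qquad |f|\le A,$$

where the values of $f$ are matrices indexed by states, with entries of either sign. A sketch looks only at $k$ random combinations of the columns of $\Lambda$. Our goal (Lemma 3.4) is to show that if $J$ has length $b^j$ and $\Lambda$ is small compared with the first $j$ masks, then $Q_J(\Sigma_j+\Lambda\Lambda^T)$ is close to a sketch of width $k$.

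Sketches can be recognized by linear tests. Call a finite signed measure $\omega$ on matrices *$k$-null* if

$$\int e^{i\langle Z,Y\rangle}\,d\omega(Y)=0\quad\text{whenever }\operatorname{rank}Z\le k.$$

The image of a $k$-null measure under a map $Y\mapsto AYB$ is again $k$-null. We write $\|\omega\|$ for the total mass of $|\omega|$.

The induction has two halves. Our main lemma (Lemma 3.2) says that beneath a fresh mask, a sketch of width $bk$ nearly passes every $k$-null test. This is where the bound on memory is used. Lemma 3.3 then supplies one particular test, and a function that passes it can be evaluated on $k+2$ columns from its values on $k$ columns. Removing two columns at a time gives a sketch of width $k$. The new sketch is built from true transition matrices, so its size does not depend on the size of the old one.

Both halves lose factors of $2^{\mathrm{poly}(n)}$, which is harmless because $1/\gamma$ is larger still. We write $K$ for any factor of the form $2^{O(n^2\log n)}$. Its value can change from line to line, but it never depends on $\gamma$, $S$ or the algorithm. In particular $K\le1/\gamma$.

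### 3.2 Proofs

Call a square matrix *expanding* if all its singular values are at least 1. For such matrices, $\det$ denotes the absolute value of the determinant. Call a random matrix $G$ with $m$ rows *spread* if $\|G\|\le1$ and, for an independent copy $G'$ and every expanding $\Gamma$,

$$\mathbf{E}\,e^{-\|(G-G')\Gamma\|^2/4}\le K(\det\Gamma)^{-3m/4}.$$

Let $\Delta(Z)=\det(I+Z^TZ)^{1/2}=\det(I+ZZ^T)^{1/2}$, and note that $\|Z\|\le\Delta(Z)$. Taking $\Gamma=(I+Z^TZ)^{1/2}$ and using $\|G-G'\|\le2$, we see that a spread matrix satisfies

$$\mathbf{E}\,e^{-\|(G-G')Z^T\|^2/4}\le K\Delta(Z)^{-3m/4}. \tag{3}$$

The first lemma cuts a measure into pieces that become spread after rescaling. In this lemma and the next, $r$ and $s$ can be any integers in the stated ranges.

**Lemma 3.1** *Let $1\le r\le n$, $0\le s\le m/8$ and $\eta>0$. Let $\mu$ be a measure on matrices $X=\binom{G}{W}$, where $G$ is $m\times r$ and $W$ is $s\times r$. Suppose that $\mu$ is supported in a ball of radius 2 and that its $G$-marginal is at most Lebesgue measure. Then the ball can be partitioned into a leftover set of mass at most $\eta$ and finitely many pieces. Each piece has a center $X_0$ and an expanding $r\times r$ matrix $R$ such that:*

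*(a) $\det R\le(K/\eta)^{8/m}$.*

*(b) If $X$ is drawn from $\mu$ conditioned on the piece, then $\binom{\tilde G}{\tilde W}=(X-X_0)R$ has norm at most 1, and $\tilde G$ is spread.*

**Proof.** We remove pieces one at a time, and $\mu$ denotes the measure that remains. While its mass exceeds $\eta$, consider the score

$$\mu\{X:\|(X-X_0)R\|\le1\}\cdot(\det R)^{7m/8}$$

over all $X_0$ and all expanding $R$. The bound on the marginal shows that the score is at most $K(\det R)^{-m/8}$. Some unit ball has score at least $\eta/K$. Choose a pair whose score is at least half the supremum, and let its set be the next piece. Then (a) holds. The mass $q$ of the piece is at least $(\eta/K)^8$, so the process ends.

To prove (b), fix an expanding $\Gamma$ and use the coordinates $(X-X_0)R\Gamma$. Since $R\Gamma$ is expanding, our choice of piece implies that every unit ball in these coordinates has mass at most $2q(\det\Gamma)^{-7m/8}$. The matrix $\tilde W\Gamma$ lies in an ellipsoid that can be covered by $K(\det\Gamma)^s$ unit balls. Hence $\tilde G\Gamma$ lies in any given unit ball with probability at most

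$$K(\det\Gamma)^{s-7m/8}\le K(\det\Gamma)^{-3m/4}.$$

Summing the Gaussian weight over a grid of cubes of diameter 1 shows that $\tilde G$ is spread. $\square$

We come to the main lemma. Note that the norm is taken inside the integral over $U$. This allows the starting state to depend on the mask.

**Lemma 3.2** *Let $r,s\ge1$ with $r+s+1\le m/8$, and let $S'\ge0$. For $G\in\mathbb{R}^{m\times r}$ and $W\in\mathbb{R}^{s\times r}$, let $f(G,W)$ be a matrix indexed by at most $2^{S'}$ states, with $|f|\le1$. Let $\omega$ be a $k(S')$-null measure on $\{Y\in\mathbb{R}^{s\times r}:\|Y\|\le4\gamma\}$. Then*

$$\int_{U\in\mathbb{R}^{s\times m},\ \|U\|\le1}\left|\int\!\!\int_{\|G\|\le1}f(G,UG+Y)\,dG\,d\omega(Y)\right|dU\ \le\ K\sqrt\gamma\,\|\omega\|.$$

**Proof.** We may assume that $\omega$ has a density and is supported on $\|Y\|\le5\gamma$. Indeed, convolving $\omega$ with the uniform measure on a small ball keeps it $k(S')$-null. The left side converges as the ball shrinks, because $f$ is bounded and $UG$ has a density whenever $G$ has full rank. Set $\eta=\gamma2^{-S'}$.

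*Splitting the masks.* Partition the ball of $U$'s according to the row $M$ that attains the norm. Apply Lemma 3.1 to Lebesgue measure on each part, with $U^T$ in the role of $G$ and with no $W$. The leftover sets have total volume at most $\gamma$, so they contribute at most $K\gamma\|\omega\|$.

It remains to bound the average over one piece. On this piece $M$ is fixed and $U=U_0+L^{-1}\tilde U$, where $L$ is expanding and $\tilde U^T$ is spread. For each state $M'$ and $\|G\|\le1$, let

$$f_{M'}(G,W)=f(G,\,U_0G+L^{-1}W)_{M,M'}.$$

Then $\sum_{M'}|f_{M'}|\le1$, and we must show that

$$\mathbf{E}_{\tilde U}\sum_{M'}\left|\int\!\!\int f_{M'}(G,\tilde UG+LY)\,dG\,d\omega(Y)\right|\le K\sqrt\gamma\,\|\omega\|. \tag{4}$$

*Splitting the inputs.* Cut the space of $W$'s into cubes of diameter 1. For each $M'$ and each cube, regard the positive and negative parts of $f_{M'}$ as densities, and apply Lemma 3.1 to each of them. This writes $\sum_{M'}|f_{M'}|=f_0+\sum_\sigma f_\sigma$, where $f_0$ collects the leftovers and the $f_\sigma\ge0$ are the pieces. By the triangle inequality, we can bound their contributions to (4) separately.

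Piece $\sigma$ has a mass $q_\sigma$, a center $(G_\sigma,W_\sigma)$, a matrix $R_\sigma$ and rescaled variables $(\tilde G,\tilde W)$. For fixed $\tilde U$, let $h_{\sigma,\tilde U}$ be the density of $\tilde W-\tilde U\tilde G$. It vanishes outside the ball of radius 2. A change of variables gives, for almost every $Y$,

$$\int f_\sigma(G,\tilde UG+LY)\,dG=q_\sigma(\det R_\sigma)^s\,h_{\sigma,\tilde U}\big((LY-W_\sigma+\tilde UG_\sigma)R_\sigma\big). \tag{5}$$

By Fourier inversion, we can take $h_{\sigma,\tilde U}$ to have Lipschitz constant at most

$$\lambda_\sigma(\tilde U)=\int\Delta(Z)\,|\psi_\sigma(\tilde U,Z)|\,dZ,\qquad\text{where}\quad\psi_\sigma(\tilde U,Z)=\mathbf{E}_{\tilde G,\tilde W}\,e^{i\langle Z,\tilde W-\tilde U\tilde G\rangle},$$

whenever this integral is finite.

*Using the test.* By Lemma 3.1(a), each of $L$ and $R_\sigma$ has determinant at most $(2^{S'}/\gamma^2)^{8/m}$. So each has at most $k(S')/2$ singular values above $\gamma^{-1/4}$. Thus there are orthogonal projections $\Pi,\Pi'$, of corank at most $k(S')/2$, such that $L\Pi$ and $\Pi'R_\sigma$ have operator norm at most $\gamma^{-1/4}$.

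Let $Y^\circ=Y-\Pi Y\Pi'$. Every matrix $Z-\Pi Z\Pi'$ has rank at most $k(S')$. Hence the image of $\omega$ under $Y\mapsto Y^\circ$ has zero Fourier transform, and is the zero measure. We may therefore subtract from the right side of (5) its value at $Y^\circ$, without changing its integral against $\omega$.

The two arguments of $h_{\sigma,\tilde U}$ differ by $\|L\Pi Y\Pi'R_\sigma\|\le5\sqrt\gamma\le1$. So both values vanish unless $\|(LY-W_\sigma+\tilde UG_\sigma)R_\sigma\|\le3$. In that case, every $(G,W)$ in the piece satisfies $\|(LY-W+\tilde UG)R_\sigma\|\le5$. Now write $q_\sigma=\iint f_\sigma$. The contribution of the pieces to (4) is at most $5\sqrt\gamma\,\|\omega\|\sup_Y\Phi(Y)$, where

$$\Phi(Y)=\sum_\sigma\iint f_\sigma(G,W)\,(\det R_\sigma)^s\ \mathbf{E}_{\tilde U}\Big[\lambda_\sigma(\tilde U)\,\mathbf 1\{\|(LY-W+\tilde UG)R_\sigma\|\le5\}\Big]\,dG\,dW.$$

Only points with $\|W-LY\|\le6$ contribute, since $R_\sigma$ is expanding.

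*Bounding $\Phi$.* Fix $Z$ and let $\Gamma=(I+ZZ^T)^{1/2}$. Let $\varphi_Z$ be the density of $\Gamma^{-1}$ times a standard Gaussian $s\times m$ matrix. For $V\in\mathbb{R}^{s\times m}$ define

$$\psi^*_{\sigma,Z}(V)=\mathbf{E}_{\tilde G,\tilde W}\Big[e^{\|\Gamma^{-1}Z\tilde G^T\|^2/2}\,e^{i\langle Z,\tilde W-V\tilde G\rangle}\Big].$$

The first factor is at most $\sqrt e$. It is chosen so that $\psi_\sigma(\tilde U,Z)=\int\psi^*_{\sigma,Z}(V)\varphi_Z(V-\tilde U)\,dV$. Hence

$$|\psi_\sigma(\tilde U,Z)|\le a(\tilde U):=\int|\psi^*_{\sigma,Z}(V)|\,\varphi_Z(V-\tilde U)\,dV.$$

The indicator in $\Phi$ confines $\tilde UG$ to a set of volume at most $K(\det R_\sigma)^{-s}$. The density of a measure is bounded by the $L^1$ norm of its Fourier transform. Applying this to the law of $\tilde UG$, weighted by $a$, we get

$$(\det R_\sigma)^s\,\mathbf{E}_{\tilde U}\big[|\psi_\sigma(\tilde U,Z)|\,\mathbf 1\{\cdots\}\big]\le K\int\Big|\mathbf{E}_{\tilde U}\,a(\tilde U)e^{i\langle Z',\tilde UG\rangle}\Big|\,dZ'.$$

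By Cauchy–Schwarz in $V$, the last integrand is at most $\sqrt{\Psi_\sigma(Z)\,\Theta(G,Z,Z')}$, where

$$\Psi_\sigma(Z)=\int|\psi^*_{\sigma,Z}(V)|^2e^{-\|V\|^2/4}\,dV,\qquad
\Theta(G,Z,Z')=\int\Big|\mathbf{E}_{\tilde U}\,e^{i\langle Z',\tilde UG\rangle}\varphi_Z(V-\tilde U)\Big|^2e^{\|V\|^2/4}\,dV.$$

We bound both by expanding the square with an independent copy. For the first, integrating over $V$ and using (3) gives

$$\Psi_\sigma(Z)\le K\,\mathbf{E}\,e^{-\|(\tilde G-\tilde G')Z^T\|^2}\le K\Delta(Z)^{-3m/4}.$$

For the second, let $\bar U=(\tilde U+\tilde U')/2$. Then

$$\varphi_Z(V-\tilde U)\varphi_Z(V-\tilde U')\le\Delta(Z)^{2m}\,e^{-\|\Gamma(V-\bar U)\|^2-\|\Gamma(\tilde U-\tilde U')\|^2/4},$$

and $\|V\|^2/4\le1/2+\|\Gamma(V-\bar U)\|^2/2$. Lebesgue measure on the ball of $G$'s is at most $K$ times the standard Gaussian measure. Integrating over a Gaussian $G$ and then over $V$, we find

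$$\begin{aligned}
\int_{\|G\|\le1}\Theta(G,Z,Z')\,dG&\le K\Delta(Z)^m\ \mathbf{E}\,e^{-\|(\tilde U-\tilde U')^TZ'\|^2/2-\|\Gamma(\tilde U-\tilde U')\|^2/4}\\
&\le K\Delta(Z)^m\max\{\Delta(Z),\Delta(Z')\}^{-3m/4},
\end{aligned}$$

because $\tilde U^T$ is spread.

Neither $\Theta$ nor the bound on $\Psi_\sigma$ depends on $\sigma$. So we can sum over the pieces using only $\sum_\sigma f_\sigma\le1$, and their number plays no role. Integrating over $\|W-LY\|\le6$ and applying Cauchy–Schwarz in $G$,

$$\begin{aligned}
\Phi(Y)&\le K\iint\Delta(Z)^{1+m/8}\max\{\Delta(Z),\Delta(Z')\}^{-3m/8}\,dZ\,dZ'\\
&\le K\int\Delta(Z)^{1-m/8}\,dZ\int\Delta(Z')^{-m/8}\,dZ'\ \le\ K.
\end{aligned}$$

The last step is Fact A of the appendix, which applies since $m/8-1\ge r+s$.

*The leftovers.* For fixed $G$, the density of $\tilde UG$ is at most $\beta(G)=\int|\mathbf{E}_{\tilde U}\,e^{i\langle Z',\tilde UG\rangle}|\,dZ'$. By Minkowski's inequality, a Gaussian integration over $G$ and (3),

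$$\Big(\int_{\|G\|\le1}\beta(G)^2\,dG\Big)^{1/2}\le K\int\Delta(Z')^{-3m/8}\,dZ'\le K.$$

For each $Y$, the region $\|W-LY\|\le1$ meets at most $K$ cubes. So the integral of $f_0$ over this region is at most $K2^{S'}\eta=K\gamma$. Since $f_0\le1$, Cauchy–Schwarz gives

$$\mathbf{E}_{\tilde U}\int f_0(G,\tilde UG+LY)\,dG\le\iint_{\|W-LY\|\le1}f_0(G,W)\beta(G)\,dG\,dW\le K\sqrt\gamma.$$

This completes the proof of (4). $\square$

From now on $s=k+2$ and $r=bk$, as in Section 2. Let

$$D=2^{3n^4},\qquad\epsilon_0=2^{-n^7/2}.$$

By (2), $\sqrt\gamma\le\epsilon_0$. Next we build the test that removes two columns.

**Lemma 3.3** *There are signed measures $\chi$ on positive definite $s\times s$ matrices $H$, and $\kappa$ on $s\times k$ matrices $T$, with $\|\chi\|+\|\kappa\|\le D$ and the following properties.*

*(a) On their supports, $H\preceq(1+1/n)I$ and $TT^T\preceq(1+1/n)I$.*

*(b) Let $O$ be a uniformly random $s\times s$ orthogonal matrix. Let $\omega$ be the signed law of $H^{1/2}O$ under $\chi$, minus the signed law of $(TT^T)^{1/2}O$ under $\kappa$. Then $\omega$ is $k$-null.*

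*(c) Let $h(H)=Q_J(\Sigma_*+\Lambda_1H\Lambda_1^T)$, where $J$ has length at most $2^n$, and $\Sigma_*\succeq0$ and $\Lambda_1\in\mathbb{R}^{n\times s}$ are arbitrary. Then $|h(I)-\int h\,d\chi|\le\epsilon_0$.*

**Proof.** Let $d=n^4$ and $\epsilon=2^{-n^3}$. Let $\Xi$ be uniform in the unit ball of symmetric $s\times s$ matrices, and set

$$\chi=\sum_{i=1}^d(-1)^{i+1}\binom di\,\mathrm{Law}(I+i\epsilon\,\Xi).$$

The top-left $k\times k$ corner of $\Xi$ is obtained by projecting out $2k+3$ dimensions, so its density is proportional to $(1-\|A\|^2)_+^{k+3/2}$. Hence the corner of $H$ under $\chi$ has a signed density $\xi(A)$ of class $C^k$. This density is invariant under orthogonal conjugation and is supported on $\|A-I\|\le d\epsilon$. Its partial derivatives of order at most $k$ have $L^1$ norm at most $K2^d\epsilon^{-k}$.

We will choose $\kappa$ so that the corner of $TT^T$ also has density $\xi$. For $\ell\ge k$, the image of Lebesgue measure on $\mathbb{R}^{\ell\times k}$ under $X\mapsto X^TX$ has density $c_\ell(\det A)^{(\ell-k-1)/2}$ on the positive definite matrices [15, Theorem 2.1.14]. The constants $c_k$ and $c_s$ lie between $1/K$ and $K$. Let $g_1(A)=\xi(A)(\det A)^{1/2}/c_k$. Fact B of the appendix gives a function $g$, a combination of $k$th derivatives of $g_1$, such that

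$$\int_{\mathbb{R}^{2\times k}}g(A+T_2^TT_2)\,dT_2=g_1(A).$$

Define $d\kappa=g(T^TT)\,dT$. Then (a) holds and $\|\kappa\|\le K2^d\epsilon^{-k}$, so $\|\chi\|+\|\kappa\|\le D$.

Let $T_1$ consist of the first $k$ rows of $T$. Under $\kappa$ its density is $g_1(T_1^TT_1)$, which equals $g_1(T_1T_1^T)$ by invariance. So the corner $T_1T_1^T$ of $TT^T$ has density $\xi$, as we wanted.

The signed laws of $H$ and of $TT^T$ are both invariant under orthogonal conjugation. Therefore their compressions to every $k$-dimensional subspace agree. Now $\mathbf{E}_O\,e^{i\langle Z,H^{1/2}O\rangle}$ depends only on $Z^THZ$. If $Z$ has rank at most $k$, this is a function of one such compression. This proves (b).

For (c), let $N$ be the length of $J$. An input can be written as $z+\Lambda_1v$, with $z\sim N(0,\Sigma_*)$ and $v\sim N(0,H)$. So $h(H)$ is the integral of a stochastic matrix against a product of $N$ densities $N(0,H)$.

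Fix $\Xi$ and put $H=I+\zeta\Xi$ for complex $\zeta$ with $|\zeta|\le1/2$. In the eigenbasis of $\Xi$, each density is a product of one-dimensional densities with variances $u=1+\zeta\lambda$, where $\lambda$ runs over the eigenvalues. Such a factor has $L^1$ norm

$$(|u|/\operatorname{Re}u)^{1/2}\le(1+4|\zeta|^2\lambda^2)^{1/4}\le e^{|\zeta|^2\lambda^2}.$$

Thus $h(I+\zeta\Xi)$ is analytic, with norm at most 2, on the disc $|\zeta|\le1/(2\sqrt N)$. By Cauchy's estimate, its $d$th finite difference with step $\epsilon$ has norm at most $2(4d\epsilon\sqrt N)^d\le\epsilon_0$. Up to sign, the average of this difference over $\Xi$ is $h(I)-\int h\,d\chi$. $\square$

We can now carry out the induction. Let $t_j=(p+1-j)m+2$. For $0\le j\le p$, this is an even number between $s$ and $n$.

**Lemma 3.4** *Let $0\le j\le p$, and let $J$ be an interval of length $b^j$. There is a sketch $F_J$ of width $k$ and size $D^n$, depending on $U_1,\dots,U_j$, such that for every fixed $\Lambda\in\mathbb{R}^{n\times t_j}$ with $\|\Lambda\|\le2\gamma^j$,*

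$$\mathbf{E}_{U_1,\dots,U_j}\big|Q_J(\Sigma_j+\Lambda\Lambda^T)-F_J(\Lambda)\big|\ \le\ \epsilon_j:=D^{2nbj}\epsilon_0.$$

**Proof.** For $j=0$ there is a single input $\Lambda v$, where $v$ is standard Gaussian. Take the direction of $v$ from the first column of $C$, and average over the length of $v$ inside $f$. This gives an exact sketch of size $K$.

Let $j\ge1$, and write $\phi(\Lambda)=Q_J(\Sigma_j+\Lambda\Lambda^T)$ for matrices with any number of columns. Consider a fixed matrix $[\Lambda_0,\Lambda_1]$ of norm at most $3\gamma^j$, with at most $t_j$ columns, of which $s$ are in $\Lambda_1$. We claim that

$$\mathbf{E}\left|\phi([\Lambda_0,\Lambda_1])-\int\phi([\Lambda_0,\Lambda_1T])\,d\kappa(T)\right|\le D^{nb+3}\epsilon_{j-1}. \tag{6}$$

Pad $\Lambda_0$ with zeros so that there are exactly $t_j$ columns in all. By Lemma 3.3(c), the left side is at most

$$\epsilon_0+\mathbf{E}\left|\int\phi([\Lambda_0,\Lambda_1B])\,d\omega(B)\right|.$$

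Split $J$ into intervals $J_1,\dots,J_b$ of length $b^{j-1}$, and let $\Lambda_B=[\gamma^{j-1}U_j,\ \Lambda_0,\ \Lambda_1B]$. Then

$$\phi([\Lambda_0,\Lambda_1B])=\prod_{a=1}^bQ_{J_a}(\Sigma_{j-1}+\Lambda_B\Lambda_B^T).$$

The matrix $\Lambda_B$ has $t_{j-1}$ columns and norm at most $2\gamma^{j-1}$, and it is independent of $U_1,\dots,U_{j-1}$. So the induction hypothesis lets us replace the factors by $F_{J_a}(\Lambda_B)$, one at a time. The total expected error is at most $\|\omega\|\,bD^{n(b-1)}\epsilon_{j-1}$.

The product of these $b$ sketches is a sketch of width $r=bk$ and size $KD^{nb}$. To see this, place their $b$ integration variables side by side and divide by $\sqrt b$. Splitting the rows of the resulting variable $C$ into blocks $G,C_0,C_1$, we are left with

$$\int\!\!\int f\big(C,\ \gamma^{j-1}U_jG+\Lambda_0C_0+\Lambda_1BC_1\big)\,dC\,d\omega(B).$$

Choose an orthonormal basis of $\mathbb{R}^n$ in which only the first $s$ rows of $\Lambda_1$ can be nonzero. This does not change the law of $U_j$, whose density is at most $K$. Fix $U_1,\dots,U_{j-1}$, $C_0$, $C_1$ and the last $n-s$ rows of $U_j$. Let $U$ consist of the first $s$ rows of $U_j$, and $Y$ of the first $s$ rows of $\gamma^{1-j}\Lambda_1BC_1$.

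The integrand is now a function of $(G,UG+Y)$. Also $\|Y\|\le4\gamma$, and the image of $\omega$ under $B\mapsto Y$ is $k$-null. Apply Lemma 3.2 with $S'=S$, and then integrate over the variables that we fixed. The expected norm of the last display is at most $KD^{nb}\sqrt\gamma\,\|\omega\|$. Adding the three errors proves (6).

Now let $\Lambda$ be as in the statement. Apply (6) repeatedly to the last $s$ columns, until $k$ columns remain. There are at most $n/2$ rounds, and by Lemma 3.3(a) all the matrices that occur have norm at most $3\gamma^j$. We obtain a signed measure $\kappa^*$ on $t_j\times k$ matrices, independent of $\Lambda$, with $\|\kappa^*\|\le D^{n/2}$ and

$$\mathbf{E}\left|\phi(\Lambda)-\int\phi(\Lambda T)\,d\kappa^*(T)\right|\le nD^{n/2}D^{nb+3}\epsilon_{j-1}\le\epsilon_j.$$

Finally, $\phi(\Lambda O)=\phi(\Lambda)$ for every orthogonal $O$. So we can apply this bound to $\Lambda O$ and average over a uniformly random $O$. For fixed $T$, the matrix $OT$ has the same law as $C(C^TC)^{-1/2}(T^TT)^{1/2}$, where $C$ is uniform in the unit ball of $\mathbb{R}^{t_j\times k}$. The average is therefore the sketch with

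$$f(C,X)=\frac1{\mathrm{vol}\{\|C\|\le1\}}\int\phi\big(X(C^TC)^{-1/2}(T^TT)^{1/2}\big)\,d\kappa^*(T).$$

The values of $\phi$ are stochastic matrices, so $|f|\le KD^{n/2}\le D^n$. $\square$

One mask is still unused, and it hides the difference between the two Gaussians.

**Theorem 3.5** *Assume (1). Consider an algorithm with $S$ bits of memory that reads $b^p$ inputs and then accepts or rejects. Let $\alpha(\Sigma_*)$ be its acceptance probability on inputs from $N(0,\Sigma_*)$. Then, over the choice of the masks,*

$$\mathbf{E}\,|\alpha(\Sigma)-\alpha(\Sigma')|\le2^{-2n}.$$

**Proof.** Take the sketch of Lemma 3.4 for $j=p$. Multiply it on the left by the initial distribution, and on the right by the indicator vector of the accepting states. This gives a scalar sketch $F$ of width $k$ and size $D^n$. Up to an expected error of $\epsilon_p$ each, $\alpha(\Sigma)$ and $\alpha(\Sigma')$ equal

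$$F([\gamma^pU_{p+1},\,0,\,0])\qquad\text{and}\qquad F([\gamma^pU_{p+1},\,\gamma^{p+1}e_1,\,0]).$$

Let $G$ consist of the first $m$ rows of the integration variable, and let $c$ be the next row. Fix everything except $G$ and the first row $U$ of $U_{p+1}$. The difference of the two values then has the form in Lemma 3.2, with $(r,s,S')$ replaced by $(k,1,0)$. The measure $\omega$ is the point mass at $\gamma c$ minus the point mass at 0. It is $k(0)$-null, because $k(0)=128/m<1$ and its total signed mass is zero. Therefore

$$\mathbf{E}\,|\alpha(\Sigma)-\alpha(\Sigma')|\le2\epsilon_p+KD^n\sqrt\gamma\le3\cdot2^{6n^6-n^7/2}\le2^{-2n},$$

where we used $bp\le n$. $\square$

## 4 Halfspaces and Polynomiality

It remains to attach labels. The *accuracy* of a learner on a distribution is the probability, over its examples, its coins and one new example, that it predicts the new label correctly.

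**Theorem 4.1** *Let $n$ be sufficiently large, $\rho\le2^{-n^8}$ and $S\ge n\log(1/\rho)$. Let $b\ge2$ and $p\ge1$ be integers with*

$$bp^3\le10^{-6}\,\frac{n^2\log(1/\rho)}{S}.$$

*For every learner with $S$ bits of memory that reads fewer than $b^p$ examples, there is a distribution on $\mathbb{R}^n\times\{\pm1\}$ with margin $\rho$ on which its accuracy is at most $1/2+2^{-n}$.*

**Proof.** Given an input $z$, choose a uniform sign $y$ and form the example $(x,y)$ with

$$x=z+\gamma^{p+2}y\,e_1.$$

Consider the algorithm that feeds such examples to the learner, forms one more, and accepts if the learner predicts its label. It has $S$ bits of memory and, after adding idle steps, reads $b^p$ inputs.

Suppose that $z\sim N(0,\Sigma')$. Then $z$ has an independent Gaussian component along $e_1$ with standard deviation $\gamma^{p+1}$. The laws of $x$ given $y=1$ and given $y=-1$ are thus within $\gamma$ in total variation. So $\alpha(\Sigma')\le1/2+\gamma$, and Theorem 3.5 gives

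$$\mathbf{E}\,\alpha(\Sigma)\le1/2+\gamma+2^{-2n}. \tag{7}$$

Suppose instead that $z\sim N(0,\Sigma)$, and let $\mathcal D$ be the law of $(x,y)$ conditioned on $\|z\|\le1/(2\gamma)$. Since $\mathbf{E}\|z\|^2\le2$, the condition fails with probability at most $8\gamma^2$. The accuracy of the learner on $\mathcal D$ is therefore at most $\alpha(\Sigma)+2^{n+3}\gamma^2$.

The matrix $\Sigma$ has rank at most $n/2$, and its law is invariant under rotations. Hence a random unit vector in its kernel is uniform on the sphere. So with probability at least $1-\gamma\sqrt n$, the kernel contains a unit vector $w$ with $w\cdot e_1\ge\gamma$. In that case every example from $\mathcal D$ satisfies

$$y\,(w\cdot x)\ge\gamma^{p+3}\ge\gamma^{p+4}\|x\|=\rho\,\|x\|.$$

If the accuracy exceeded $1/2+2^{-n}$ on all these distributions, then we would have

$$\mathbf{E}\,\alpha(\Sigma)\ge1/2+2^{-n}-\gamma\sqrt n-2^{n+3}\gamma^2,$$

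contradicting (7). $\square$

Taking $b=2$ and $p$ as large as possible gives the bound stated in the introduction. We record its two main cases.

**Corollary 4.2** *Let $\rho\le2^{-n^8}$, and suppose that a learner has accuracy greater than $1/2+2^{-n}$ on every distribution with margin $\rho$.*

*(a) If it has at most $n^{2-\delta}\log(1/\rho)$ bits of memory, for a fixed $\delta\in(0,1]$, then it reads $2^{\Omega(n^{\delta/3})}$ examples.*

*(b) If $\log(1/\rho)=n^{O(1)}$ and it reads $\mathrm{poly}(n,\log(1/\rho))$ examples, then it has $\Omega\big(n^2\log(1/\rho)/\log^3n\big)$ bits of memory.*

Part (b) is optimal up to the factor $\log^3n$. A learner can store $O(n)$ normalized examples, rounded to $O(\log(1/\rho))$ bits per coordinate, and find a halfspace with margin $\rho/2$ on the rounded points. This halfspace is consistent with the true examples, so its accuracy is at least $9/10$ by the VC bound [4]. The memory used is $O(n^2\log(1/\rho))$ bits.

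The corollary also applies to linear programs whose constraints arrive at random. The vectors $yx$ are the rows of a homogeneous system whose radius, in the sense of [6], is at least $\rho$. A point that strictly satisfies most of them is an accurate classifier. In this setting, then, the rescaling matrix cannot be replaced by a diagonal matrix, a matrix of rank $n^{1-\delta}$, or any other summary with $n^{2-\delta}$ entries of $O(\log(1/\rho))$ bits, without losing polynomiality.

The theorem has two limitations. The proof needs $1/\gamma$ to dominate factors of $2^{\mathrm{poly}(n)}$, so it says nothing about polynomially small margins; we have not tried to reduce the exponent 8. Also, we do not know whether the exponent $1/3$ in the number of examples is the best possible.

## 5 Appendix

We verify the two classical integral formulas used in Section 3.

**Fact A.** *If $r,s\le n$ and $a\ge r+s$, then $\int_{\mathbb{R}^{s\times r}}\Delta(Z)^{-a}\,dZ\le K$.*

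Let $z^T$ be the last row of $Z$, let $Z_-$ consist of the other rows, and put $B=I+Z_-^TZ_-$. Then $\Delta(Z)^2=\Delta(Z_-)^2(1+z^TB^{-1}z)$. The substitution $z=B^{1/2}u$ gives

$$\int\Delta(Z)^{-a}\,dz=\Delta(Z_-)^{-(a-1)}\int_{\mathbb{R}^r}(1+\|u\|^2)^{-a/2}\,du.$$

For $a\ge r+1$, the last integral is at most half the area of the unit sphere in $\mathbb{R}^{r+1}$, which is bounded by an absolute constant. We can remove all $s$ rows in this way, since the exponent is still at least $r+1$ at the last step.

**Fact B** (Gårding [7]). *Let $g_1$ be a compactly supported $C^k$ function on symmetric $k\times k$ matrices. Let $\partial$ be the matrix of operators $\frac{1+\delta_{ij}}2\,\partial/\partial A_{ij}$, and let $g=\pi^{-k}\det(-\partial)\,g_1$. Then for every symmetric $A$,*

$$\int_{\mathbb{R}^{2\times k}}g(A+X^TX)\,dX=g_1(A).$$

By mollification we may assume that $g_1$ is smooth. Fourier inversion, applied to $e^{\operatorname{tr}A}g_1(A)$, writes $g_1$ as a superposition of the functions $e^{-\operatorname{tr}(\Omega A)}$ with rapidly decaying weights. Here $\Omega$ ranges over complex symmetric matrices with real part $I$. For each of these,

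$$\det(-\partial)\,e^{-\operatorname{tr}(\Omega A)}=(\det\Omega)\,e^{-\operatorname{tr}(\Omega A)}\qquad\text{and}\qquad\int_{\mathbb{R}^{2\times k}}e^{-\operatorname{tr}(\Omega X^TX)}\,dX=\frac{\pi^k}{\det\Omega}.$$

The two determinants cancel, and the formula follows from Fubini's theorem.
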